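# The Price of Ranking Advice by Criticalness

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI assistant that should speak only when it matters needs to know which states matter most. Chen, Li, Sun and Wang (2024) suggest ranking states by solving their adherence-aware advice model over a range of advice penalties. This paper determines how good any such ranking can be. We measure a ranking by how many times more advice its threshold policies need to come within $\epsilon$ of the optimum, uniformly over penalties and starting states. With horizon $H$, the rankings read off from the penalized optimal policies can need a factor $\Omega(H)$. For $e^{-H}\le\epsilon\le1$, we show that the best possible factor is
$$\Theta\!\left(\frac{\log(H/\epsilon)}{\log\log(H/\epsilon)}\right).$$
The lower bound uses five states, two actions and a perfectly adherent human. The upper bound comes from a new backward-induction algorithm. At $\epsilon=0$, the best factor is $\Theta(H)$.

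## 1 Introduction

People differ in how much advice they want from a machine. A natural interface is a dial: each state has a criticalness score, and the machine speaks when the score exceeds a threshold chosen by the user. Such a system is easy to explain. It is also predictable, because asking for more help never removes a warning that the user has come to expect.

Chen et al. (2024) model advice as a Markov decision process (MDP) with a **defer** action and a penalty $\beta$ for each piece of advice. They learn near-optimal policies for all $\beta$ at once. After their Proposition 1, they propose varying $\beta$ to rank the states by criticalness. Their guarantees, however, allow an unrelated policy for each $\beta$, whereas a ranking forces the sets of advised states to be **nested**. Nesting has a cost. A state may offer a cheap shortcut when advice is scarce, yet be a pointless interruption when there is enough advice to follow a better route.

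We find the worst-case size of this cost, and so determine how far the proposal can be improved.

### 1.1 Related Work

**Critical states.** Torrey and Taylor (2013) advise when an importance score exceeds a threshold. Jacq et al. (2022) identify important states by penalizing departures from a default policy, and the gaps in our algorithm are versions of their lazy-gap. A recent preprint (arXiv:2612.28610) makes criticality depend on an intervention budget. We know of no earlier worst-case bounds for the best single ranking across all budgets.

**Indexability.** That the optimal active sets are nested in the penalty is the indexability condition of Whittle (1988). It is well known to fail in general, and Gast et al. (2023) give an efficient test. Meshram et al. (2018) prove a different form of approximate indexability for two-state hidden Markov arms. Verloop (2016) constructs priority policies for non-indexable arms under a given budget. Our results quantify how far from indexable an advice problem can be.

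**Incremental approximation.** Nested solutions for all budgets are studied by Mettu and Plaxton (2003) and Lin et al. (2010). From that literature we borrow the idea of accumulating solutions over geometric scales. Our rule for pooling scales resembles the opening rule in facility location (Jain and Vazirani, 2001). The binomial tree used for $\epsilon=0$ is familiar from online coloring (Gyárfás and Lehel, 1988).

This paper makes two contributions.

First, it proves lower bounds against every ranking. In the constructions, each interruption forced by nesting makes further interruptions necessary.

Second, it gives a ranking that matches the lower bound. For polynomially small $\epsilon$, it improves exponentially on the rankings obtained by sweeping the penalty.

## 2 Model Setup

We use the model of Chen et al. (2024). An episodic MDP has $S$ states, $A$ actions, horizon $H$, time-dependent transitions and rewards in $[0,1]$. The human has a fixed policy $\pi^{\mathtt H}$, which is followed when the machine defers. If the machine advises $a\in\mathcal A$, the human takes $a$ with probability $\theta(s,a)$. Otherwise the human draws from $\pi^{\mathtt H}_h(\cdot|s)$ conditioned on not taking $a$. Averaging over the human's action gives the machine's kernel $p^{\mathtt M}$ and reward $r^{\mathtt M}$.

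**The machine's MDP.** A *node* is a pair $x=(h,s)$, and $x_1$ is the initial node. Functions on nodes vanish at time $H+1$. For $a\in\mathcal A\cup\{\mathrm{def}\}$, write
$$P_aU(x)=\sum_{s'}p^{\mathtt M}_h(s'|s,a)\,U(h+1,s'),\qquad T_aU(x)=r_h^{\mathtt M}(s,a)+P_aU(x),$$
and let $T_{\rm adv}U=\max_{a\in\mathcal A}T_aU$.

Policies are deterministic and Markov unless stated otherwise. Starting from $x$ under $\pi$, let $V^\pi(x)$ be the expected reward, $C^\pi(x)$ the expected number of advised steps, and $N_F^\pi(x)$ the expected number of visits to a set $F$ of nodes. Put $V^\pi_\beta=V^\pi-\beta C^\pi$ and $V^*_\beta=\max_\pi V^\pi_\beta$.

**Assumption 1.** *For all $h,s,a$, we have $\theta(s,a)\ge\pi_h^{\mathtt H}(a|s)$.*

Thus recommending an action does not make it less likely. Chen et al. use the same assumption in the proof of their monotonicity property.

## 3 The Ranking Problem

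A *ranking* is a real function $I$ on nodes. A *threshold policy* advises exactly on a set $\{I>\tau\}$. What it advises there is unrestricted and may change with the penalty. Every nested family of sets consists of threshold sets of some ranking.

**Definition 1.** *For $\rho\ge1$, a ranking is $(\rho,\epsilon)$-faithful if, for every $\beta>0$, some threshold policy $\pi$ satisfies*
$$V^\pi_\beta(x)\ \ge\ V^*_{\rho\beta}(x)-\epsilon\qquad\text{for all nodes }x.\tag{1}$$
*It is $(\rho,\epsilon)$-faithful at $x_1$ if (1) is required only for $x=x_1$.*

The parameter $\rho$ measures extra advice. Let $\mathrm{OPT}(D)$ be the best expected reward from $x_1$ among all policies, including randomized ones, with at most $D$ advised steps in expectation.

**Proposition 1.** *A ranking is $(\rho,\epsilon)$-faithful at $x_1$ if and only if, for every $D\ge0$, some lottery over its threshold policies has expected reward at least $\mathrm{OPT}(D)-\epsilon$ and expected advice at most $\rho D$.*

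The *price of ranking* $\rho(H,\epsilon)$ is the infimum of those $\rho$ for which every horizon-$H$ instance satisfying Assumption 1 has a $(\rho,\epsilon)$-faithful ranking. Define $\rho_1(H,\epsilon)\le\rho(H,\epsilon)$ in the same way using faithfulness at $x_1$. Throughout, $L=\log(H/\epsilon)$, and $H$ exceeds an absolute constant.

### 3.1 Main Results

**Theorem 1 (lower bound, informal).** For $e^{-H}\le\epsilon\le1$, some instance forces $\rho=\Omega(L/\log L)$ on every ranking. For $\epsilon=0$, some instance forces $\rho=\Omega(H)$.

**Theorem 2 (upper bound, informal).** Efficiently computable rankings attain both bounds up to constant factors.

Sweeping the penalty does not attain the first bound. There are two natural ways to turn the sweep into a score, taking $\sup\emptyset=0$:
$$I^+(x)=\sup\{\beta>0:\text{advising is optimal at }x\},\qquad I^-(x)=\inf\{\beta>0:\text{deferring is optimal at }x\}.$$

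**Proposition 2.** *Let $\epsilon\le1$.*

*(a) For each of $I^+$ and $I^-$, there is an instance satisfying Assumption 1 on which it is $(\rho,\epsilon)$-faithful only if $\rho=\Omega(H)$.*

*(b) There is an instance violating Assumption 1 at one state on which every $(\rho,\epsilon)$-faithful ranking has $\rho=\Omega(H)$.*

By part (b), the logarithmic price depends on the structure of the adherence model. It fails for general MDPs with a free default action.

## 4 Algorithms and Analyses

This section gives the constructions and formal statements. The remaining proofs are in Section 5 and Appendix A.

### 4.1 Instances that are hard for every ranking

**Theorem 1.** *There is an absolute $c>0$ such that, for $\epsilon\in(0,1]$,*

*(a) $\rho(H,\epsilon)\ge c\min\{H/\log H,\ L/\log L\}$;*

*(b) $\rho_1(H,\epsilon)\ge c\min\{H/\log H,\ L/(\log L)^{3/2}\}$;*

*(c) $\rho_1(H,0)\ge cH$.*

*The instances have $A=2$, $\theta\equiv1$ and a deterministic human. Those for (a) and (b) have $S=5$.*

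**Loss instances.** Let $G=\lfloor H/2\rfloor$. There are two absorbing states, good and bad. The good state pays $1$ in each of the last $G$ steps, and all other rewards are zero. To *end with loss $\lambda$* is to move to the bad state with probability $\lambda$ and to the good state otherwise. Unspecified nodes end with loss zero.

All our routes end by step $G$. Hence $V^\pi=G(1-\Lambda^\pi)$ on them, where $\Lambda^\pi$ is the expected loss. With $\mu=\beta/G$, inequality (1) becomes
$$\Lambda^\pi(x)+\mu C^\pi(x)\ \le\ \min_{\pi'}\big[\Lambda^{\pi'}(x)+\rho\mu\,C^{\pi'}(x)\big]+\epsilon/G.\tag{2}$$

The two actions are *go*, which follows the route, and *stop*, which ends with the node's loss. Going at the last node of a route ends with loss zero. There are three kinds of node:

- At an **exit**, the unadvised human goes.
- At a **gate**, the unadvised human stops, and the loss is $1$.
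- At an **entrance**, the unadvised human stops, with a specified loss.

**The corridor.** Fix an even integer $R\ge2$ and a large $K$. Let $n=\lceil2R\ln R\rceil$ and $\lambda_t=K^{-t}$. Place nodes $y_n,y_{n-1},\dots,y_{1-R}$ at consecutive times.

- For $1\le t<n$, the node $y_t$ is an exit with loss $\lambda_{t+1}$. The node $y_n$ is an exit with loss $1$.
- The last $R$ nodes are gates.
- Going leads to the next node with probability $\sigma=1-1/(2R)$, and otherwise ends with loss zero.
- For $1\le t\le n$, an entrance $e_t$ with loss $\lambda_t$ leads to $y_t$.

The gates make it expensive to pass the exits just before them, so a good ranking must advise at those exits. At lower penalties these exits become interruptions, which in turn force advice at the exits before them. The effect spreads up the whole corridor. Yet a policy that is free of the ranking almost never reaches the gates from the top, and needs almost no advice there.

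### 4.2 A block algorithm for ranking

A simple approach solves the problem at $O(L)$ geometrically spaced penalties and takes unions of the advice sets. If we advise only when the benefit is at least twice the penalty, each set adds $O(1)$ interruptions per advised step of a later policy. This gives $\rho=O(L)$.

Algorithm 1 saves another factor $\log L$ by letting a block of $b$ penalties decide together. The whole block then adds only $O(1)$ interruptions per later advised step, at the cost of a factor $O(b)$ in its own penalties. The $k$th block can afford $b\approx\rho/k$, so the blocks cover about $\rho\log\rho$ penalties in total.

**Algorithm 1: Block-Rank**

1. Let $m\ge3$ be the least integer with $\frac12m^2\ln(m-1)\ge\log_2(H^2/\epsilon)$.
2. Form consecutive blocks $B_{m+1},\dots,B_{m^2}$ of levels $j=1,2,\dots$, where $|B_k|=b_k=\lfloor m^2/k\rfloor$. For $j\in B_k$, put $\gamma_j=H2^{-j}$, $\beta_j=\gamma_j/(b_k+1)$ and $E_j=\emptyset$.
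3. For each block $B_k$, process the nodes $x$ backward in time:
   - For $j\in B_k$, compute $g_j(x)=\big(T_{\rm adv}U_j(x)-T_{\rm def}U_j(x)\big)/\beta_j$.
   - Let $J(x)=\{j\in B_k:g_j(x)\ge2\}$. Call $x$ *open* if $\sum_{j\in J(x)}(g_j(x)-1)\ge b_k$.
   - If $x$ is open and $j\in J(x)$, add $x$ to $E_j$ and set $U_j(x)=T_{\rm adv}U_j(x)-\beta_j$. In all other cases set $U_j(x)=T_{\rm def}U_j(x)$.
4. Output a ranking whose threshold sets include every $F_i=\bigcup_{j\le i}E_j$.

**Theorem 2.** *(a) Under Assumption 1 and for $\epsilon\in(0,1]$, Algorithm 1 outputs a $(12m^2,\epsilon)$-faithful ranking, and $m^2=O(L/\log L)$. It uses $O(HS^2AL)$ arithmetic operations.*

*(b) Every instance, with or without Assumption 1, has an $(H,0)$-faithful ranking.*

Together, the two theorems give
$$\rho(H,\epsilon)=\Theta(L/\log L)\quad\text{for }e^{-H}\le\epsilon\le1,\qquad\qquad \rho(H,0)=\Theta(H).$$
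Two gaps remain. For a fixed initial node and $e^{-H}\le\epsilon\le1$, our bounds differ by a factor $O(\sqrt{\log L})$. For $0<\epsilon<e^{-H}$, the bounds on $\rho(H,\epsilon)$ differ by $O(\log H)$.

**Learning the ranking.** Algorithm 1 can also be run on an estimated model.

**Corollary 1.** *Let the true instance satisfy Assumption 1. Suppose an estimated machine MDP gives $V^\pi(x_1)$ and $N^\pi_F(x_1)$ to within $\epsilon/H$ for all $\pi$ and $F$. Then Algorithm 1, run on the estimate, outputs a ranking that is $(12m^2,5\epsilon)$-faithful at $x_1$ in the true instance.*

Lemma 3 of Chen et al., with the stopping rule of their algorithm RFE-$\beta$, states that with probability $1-\delta$ every policy is evaluated to within $\epsilon/H$ for every reward in $[0,1]$. The ranking therefore needs no episodes beyond those that RFE-$\beta$ already collects.

## 5 Examples

Three loss instances prove Proposition 2. Their routes are deterministic, and $\theta\equiv1$ in the first two.

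**The ranking $I^+$.** Take $r=G-2$ exits followed by two gates. Let the exit losses lie in $[1/4,1/3]$ and increase strictly along the route. Advising at the first gate is optimal exactly when $\mu\le1/2$. At $\mu=0.6$, advising a stop is uniquely optimal at every exit. So $I^+$ ranks all exits above the first gate.

Starting at the first exit, a threshold policy either loses at least $1/4$, or passes the first gate and advises at all $r$ exits. At $\mu=1/(4r)$, inequality (2) gives $1/4\le\rho/(2r)+1/G$. Hence $\rho\ge r/4$.

**The ranking $I^-$.** Take an exit $y$ with loss $6/G$, followed by $G-1$ gates. A separate route consists of one entrance $e$ with loss $3/G$. Then $I^-(y)=0<3=I^-(e)$.

Consider any faithful ranking with $I(e)\ge I(y)$, and take $\beta=5$. Advising at $e$ would violate (1), since $5>3+\epsilon$. So the policy defers at $e$, and therefore at $y$. It then reaches the gates, where it forfeits at least $G$ through loss or penalties. Stopping at $y$ costs the benchmark only $6+5\rho$. Hence $G\le7+5\rho$.

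**A human who resists advice.** In the previous instance, give $y$ its own state. There, let the unadvised human stop with probability $1/2$, and set $\theta(\text{stop})=1$ and $\theta(\text{go})=0$. Any advice at $y$ now causes a stop.

For sufficiently small $\beta$, (1) requires advising at $e$, since $3>\epsilon$. It also requires deferring at $y$, since $6>3+\epsilon$. Thus every faithful ranking has $I(e)>I(y)$. The argument at $\beta=5$ now gives $G/2\le7+5\rho$. ∎

## Appendix A. Proofs

### A.1 Proof of Proposition 1

All values are taken at $x_1$. There are finitely many threshold policies, and one of them always defers. By linear programming duality, the best lottery with budget $\rho D$ has reward
$$\inf_{\beta>0}\Big[\rho\beta D+\max_{\pi\text{ threshold}}V^\pi_\beta\Big].$$
If the ranking is faithful, each bracket is at least $\rho\beta D+V^*_{\rho\beta}-\epsilon\ge\mathrm{OPT}(D)-\epsilon$.

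Conversely, fix $\beta$, and let $D$ be the expected advice of an optimal policy for penalty $\rho\beta$. The lottery for $D$ has $\beta$-penalized value at least $\mathrm{OPT}(D)-\epsilon-\rho\beta D\ge V^*_{\rho\beta}-\epsilon$. So does some policy in its support. ∎

### A.2 Proof of Theorem 1

Let $K=100^\kappa$ for an integer $\kappa\ge4$. Consider a loss instance with entrances $e_1,\dots,e_n$, where $e_t$ has loss $\lambda_t=K^{-t}$. Suppose that:

- **(P1)** From $e_t$, some policy has $\Lambda\le\lambda_{t+1}$ and $C\le3$.
- **(P2)** From $e_t$, some policy has $\Lambda=0$ and $C\le d$.

The episode starts in a waiting state. Regardless of the actions, it leaves for $e_t$, at the appropriate time, with total probability $q_t\propto(K/100)^t$.

**Lemma 1.** *Let $\epsilon\le G\lambda_n/200$. Suppose that a ranking is either (i) $(\rho,\epsilon)$-faithful, or (ii) $(\rho,\epsilon)$-faithful at $x_1$, with $d\le100^{(\kappa-1)^2}$. Then it has threshold policies $\pi_1,\dots,\pi_n$, with advice sets $F_1,\dots,F_n$, such that*
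$$\Lambda^{\pi_t}(e_t)\le\lambda_t/10,\qquad C^{\pi_t}(e_t)\le10\rho,\tag{3}$$
$$F_u\subseteq F_t\quad\text{whenever }(K/100)^{t-u}>10\rho.\tag{4}$$

*Proof.* Let $\pi_t$ satisfy (2) at $\mu_t=\lambda_t/(100\rho)$. The loss bound in (3) implies $e_t\in F_t$. Threshold sets are nested, so for (4) it suffices to show that $e_t\notin F_u$.

In case (i), apply (2) at $e_t$ and use (P1):
$$\Lambda^{\pi_t}(e_t)+\mu_tC^{\pi_t}(e_t)\le\lambda_t\Big(\frac1K+\frac3{100}+\frac1{200}\Big)\le\frac{\lambda_t}{10}.$$
This gives (3). If $e_t\in F_u$, comparing $\pi_u$ with deferring at $e_t$ gives $\mu_u\le2\lambda_t$. Then $K^{t-u}\le200\rho$, contrary to the condition in (4).

In case (ii), put $w_t=q_t\lambda_t$, which is proportional to $100^{-t}$. We bound the right side of (2) at $x_1$ in units of $w_t$, using $\rho\mu_t=\lambda_t/100$.

- At the entrances $e_{t+i}$ with $i\ge1$, defer. These contribute at most $1/99$.
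- At $e_{t-i}$ with $0\le i\le\kappa-2$, use (P1). These contribute at most $\sum_i\big(100^{i-\kappa}+0.03\cdot100^{-(\kappa-1)i}\big)<0.031$.
- At $e_{t-i}$ with $i\ge\kappa-1$, use (P2). These contribute at most $\frac d{100}\sum_i100^{-(\kappa-1)i}<0.011$.
- Since $q_n\ge1/2$, we have $\epsilon/G\le w_n/100$. This contributes at most $0.01$.

Consequently,
$$\sum_vq_v\big(\Lambda^{\pi_t}(e_v)+\mu_tC^{\pi_t}(e_v)\big)\le w_t/10.$$
The term $v=t$ gives (3). If $e_t\in F_u$, the same inequality for $\pi_u$ gives $q_t\mu_u\le w_u/10$. This says $(K/100)^{t-u}\le10\rho$, contrary to the condition in (4). ∎

**Proof of (a) and (b).** Use the corridor. Because transitions depend on time, five states suffice: waiting, entrance, corridor, good and bad.

Property (P2) holds with $d=R+1$. For $t<n$, (P1) follows by entering and stopping at $y_t$. For $t=n$, always going has loss zero and expected advice at most $1+R\sigma^n\le2$.

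Suppose Lemma 1 applies with $\rho<R/40$. Then (4) holds whenever $t-u\ge R/2$. We prove by induction that $\pi_t$ stops at $y_t$ for each $t=1,\dots,n$. This implies $y_t\in F_t$.

Assume the claim for all smaller positive indices, and suppose $\pi_t$ goes at $y_t$. By (3), it also goes at $e_t$. Each of $y_{t-1},\dots,y_{t-R}$ has loss at least $\lambda_t$. If $\pi_t$ stopped at any of them, it would reach the first such node with probability at least $\sigma^R\ge1/2$, contradicting (3). So it goes at all of them, and reaches each with probability at least $1/2$.

Now take $t-R\le u\le t-R/2$. If $u\le0$, then $y_u\in F_t$, because passing a gate requires advice. If $u\ge1$, then $y_u\in F_u\subseteq F_t$ by induction and (4). Therefore $C^{\pi_t}(e_t)\ge R/4>10\rho$, again contradicting (3). This completes the induction.

In particular, $\pi_n$ stops at $y_n$, which has loss $1$. This contradicts (3), so $\rho\ge R/40$.

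It remains to choose the parameters. Take $\kappa=4$ for (a), and $\kappa=4+\lceil\sqrt{\ln(R+1)}\rceil$ for (b). The corridor fits in the horizon if $n+R+2\le G$, and Lemma 1 applies if $200K^n\le G/\epsilon$. For a small absolute $c'>0$, both conditions follow from
$$R\log R\le c'H,\qquad \kappa R\log R\le c'L.$$
The largest such even $R$ gives the stated bounds.

**Proof of (c).** Let $R=\lfloor(G-4)/2\rfloor$. Build an ordered tree whose root has order $R$. A vertex of order $r$ has $r$ children, and its $i$th child has order $r-i$. Number the vertices $1,\dots,n$ in postorder.

For each vertex $v$, create an entrance $e_v$ with loss $\lambda_v$, a gate $z_v$, and an exit $y_v$ with loss $\lambda_{v+1}$. If the children of $v$ are $v_1<\dots<v_r$, going follows the deterministic route
$$e_v\to y_{v_r}\to\cdots\to y_{v_1}\to z_v\to y_v.$$
All routes finish at the root's exit. Every other node has a unique successor, so times can be assigned by distance to that exit. Each route has at most $2R+3$ nodes and fits in the horizon.

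Advising at $e_v$, $z_v$ and $y_v$ gives (P1). Property (P2) holds with $d=R+2$. Choose $\kappa$ so that $K/100>R+2$. Suppose a ranking is $(\rho,0)$-faithful at $x_1$ with $\rho<R/10$. Lemma 1(ii) then gives $F_1\subseteq\dots\subseteq F_n$.

Call a vertex $u$ *served* if $y_u\in F_u$. Starting at the root, repeatedly descend to the first unserved child. Stop at a vertex $v$ all of whose children, if any, are served. Before the root's exit, the route from $e_v$ contains gates and two kinds of exit:

1. Exits $y_w$, where $w$ is a child of $v$ or an earlier sibling of a vertex on the descent. Here $w<v$ and $w$ is served. So $y_w\in F_v$, and its loss is at least $\lambda_v$.
2. Exits $y_u$, where $u$ is a non-root vertex on the descent. Here $u\ge v$ and $u$ is unserved. So $y_u\notin F_v$, and the human goes.

By (3), $\pi_v$ cannot stop at $e_v$, at a gate, or at an exit of the first kind. It therefore reaches the root's exit, advising at every gate and every exit of the first kind.

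A descent to an $i$th child lowers the order by $i$, and accounts for $i-1$ such exits and one gate. The children of $v$ account for the remaining order. Thus $C^{\pi_v}(e_v)\ge R>10\rho$, contradicting (3). ∎

### A.3 Proofs of Theorem 2 and Corollary 1

For any function $U$, telescoping along the trajectory $(X_h,a_h)$ from $x$ gives
$$V^\pi(x)-U(x)=\mathbb E^\pi_x\sum_h\big[T_{a_h}U(X_h)-U(X_h)\big].\tag{5}$$
In Algorithm 1, let $\pi_j$ give the advice attaining $T_{\rm adv}U_j$ on $E_j$, and defer elsewhere. Then $U_j=V^{\pi_j}_{\beta_j}$.

**Lemma 2.** *For every level $j$, $U_j\ge V^*_{\gamma_j}$.*

*Proof.* Let $j\in B_k$. If $x\notin E_j$, then either $g_j(x)<2$, or $j\in J(x)$ and $x$ is not open. In both cases $g_j(x)<b_k+1$. If $x\in E_j$, then $g_j(x)\ge2$. Hence at every node,
$$U_j\ge\max\{T_{\rm def}U_j,\ T_{\rm adv}U_j-\gamma_j\}.$$
The claim follows by backward induction. ∎

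**Lemma 3.** *Let $i\in B_k$. If $V^\pi(x)\ge U_j(x)$ for all $j\le i$, then $N^\pi_{F_i}(x)\le3k\,C^\pi(x)$.*

*Proof.* Put $d_j(y,a)=(T_aU_j(y)-U_j(y))/\beta_j$. By (5), its expected sum along the trajectory is nonnegative for each $j\le i$. For deferring,
$$d_j(y,\mathrm{def})=-(g_j(y)-1)\,\mathbb I\{y\in E_j\}.$$
For advice, $d_j(y,a)\le\bar d_j(y)$, where $\bar d_j=1$ on $E_j$ and $\bar d_j=\max\{g_j,2\}$ elsewhere.

For every block $B_\ell$, we have $\sum_{j\in B_\ell}\bar d_j(y)\le3b_\ell$. Indeed, each term is at most $2$ if $y$ is open. Otherwise the sum is at most $2b_\ell+\sum_{j\in J(y)}(g_j(y)-1)<3b_\ell$.

For $\ell<k$, sum $d_j$ over $j\in B_\ell$. An advised step contributes at most $3b_\ell$. A deferred visit to $\bigcup_{j\in B_\ell}E_j$ contributes at most $-b_\ell$, because the node is open. Other steps contribute zero. So the expected number of these deferred visits is at most $3C^\pi(x)$.

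For the current block, sum over $j\in B_k$ with $j\le i$. An advised step contributes at most $3b_k$, since every $\bar d_j$ is positive. A deferred visit to one of these sets $E_j$ contributes at most $-1$. So there are at most $3b_kC^\pi(x)$ such visits in expectation.

Adding the advised visits and using $b_k\le m$, we obtain
$$N^\pi_{F_i}(x)\le\big(1+3(k-m-1)+3b_k\big)C^\pi(x)\le3k\,C^\pi(x).\qquad∎$$

**Lemma 4.** *Under Assumption 1, for every $F$ and $\beta$ there is a policy with advice set exactly $F$ whose penalized value $W$ satisfies $W\ge V^\pi-\beta N^\pi_F$, at all nodes, for every $\pi$ that advises only within $F$.*

*Proof.* Advising $a$ gives the human the action distribution $(1-\alpha)\pi_h^{\mathtt H}(\cdot|s)+\alpha\delta_a$, where
$$\alpha=\frac{\theta(s,a)-\pi_h^{\mathtt H}(a|s)}{1-\pi_h^{\mathtt H}(a|s)}\in[0,1].$$
Take $\alpha=1$ if the denominator vanishes. Advising the action with the best one-step lookahead value shows that $T_{\rm adv}U\ge T_{\rm def}U$ for every $U$.

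Define $W=T_{\rm adv}W-\beta$ on $F$ and $W=T_{\rm def}W$ elsewhere. This is the penalized value of a policy with advice set $F$. At every node $y$, we have $T_{\pi(y)}W(y)-W(y)\le\beta\,\mathbb I\{y\in F\}$. Now apply (5). ∎

**Proof of Theorem 2(a).** The number $n$ of levels satisfies
$$n\ge\frac{m^2}2\sum_{k=m+1}^{m^2}\frac1k\ge\frac{m^2}2\ln(m-1)\ge\log_2(H^2/\epsilon),$$
so $H\gamma_n\le\epsilon$. Minimality of $m$ gives $m^2=O(L/\log L)$ and $n\le m^2\ln m=O(L)$, which yields the operation count. Also $b_k\le b_{k+1}+1$, so $\beta_j$ is nonincreasing in $j$.

Set $\rho=12m^2$ and fix $\beta>0$. If $\rho\beta\ge H$, always deferring is optimal at penalty $\rho\beta$, and the empty threshold set satisfies (1).

Otherwise, let $i\in B_k$ be the largest level with $\rho\beta\le2\gamma_i$. Either $\gamma_i<\rho\beta$ or $i=n$. In both cases $V^*_{\gamma_i}\ge V^*_{\rho\beta}-\epsilon$. Moreover,
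$$3k\beta\le\frac{k\gamma_i}{2m^2}\le\frac{\gamma_i}{2b_k}\le\beta_i.$$

Given a node $x$, choose $j\le i$ maximizing $U_j(x)$. Since $V^{\pi_j}\ge U_j$, Lemma 3 applies to $\pi_j$. Using $\beta_i\le\beta_j$ and Lemma 2,
$$V^{\pi_j}(x)-\beta N^{\pi_j}_{F_i}(x)\ \ge\ V^{\pi_j}(x)-\beta_jC^{\pi_j}(x)\ =\ U_j(x)\ \ge\ U_i(x)\ \ge\ V^*_{\rho\beta}(x)-\epsilon.\tag{6}$$
Each such $\pi_j$ advises only within $F_i$. Lemma 4 therefore gives a single threshold policy satisfying (1) at all nodes. ∎

**Proof of Theorem 2(b).** Let $\Delta=V_0^*-T_{\rm def}V_0^*\ge0$ and $\ell(h,s)=H-h+1$. Define
$$Z_\beta=\min\{\ell,\ \Delta/\beta+P_{\rm def}Z_\beta\},\qquad F_\beta=\{\ell<\Delta/\beta+P_{\rm def}Z_\beta\}.$$
By backward induction, $Z_\beta$ is nonincreasing in $\beta$. So the sets $F_\beta$ are nested, and each is computed in one backward pass.

On $F_\beta$ we have $\Delta>0$, since $P_{\rm def}Z_\beta\le\ell-1$. Thus some advice $a$ attains $T_aV_0^*=V_0^*$ there. Let $\pi$ give that advice on $F_\beta$ and defer elsewhere. We show by backward induction that
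$$V_0^*-V^\pi_\beta\ \le\ \beta Z_\beta\ \le\ V_0^*-V^*_{H\beta},$$
which is (1) with $\rho=H$ and $\epsilon=0$.

The left side is at most $\beta+\beta(\ell-1)$ on $F_\beta$, and at most $\Delta+\beta P_{\rm def}Z_\beta$ elsewhere. In each case this bound equals $\beta Z_\beta$.

The right side is at least $H\beta\ge\beta\ell$ if advising is optimal at penalty $H\beta$. Otherwise it is at least $\Delta+\beta P_{\rm def}Z_\beta$. Both bounds are at least $\beta Z_\beta$. ∎

**Proof of Corollary 1.** For $\rho\beta\ge H$, use the empty threshold set. Otherwise, (6) holds at $x_1$ in the estimated model, because its proof does not use Assumption 1. Both $\beta$ and $\rho\beta$ are below $H$. Passing to the true model therefore changes each outer expression in (6) by at most $(1+H)\epsilon/H\le2\epsilon$. Applying Lemma 4 in the true model completes the proof. ∎
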